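# A First-Crossing Proof of Stochastic Averaging in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the averaging theorem of Liu and Krstic for locally Lipschitz recursions with ergodic perturbation. First, we prove finite-time approximation by examining the first instant at which the error would cross an exponential barrier. The ergodic limit at one state, over one short window, rules out such a crossing. No partition of the time interval, Gronwall inequality or compactness of trajectories is needed, and the convergence is uniform in the initial state. Second, we deduce the long-time approximation and stability theorems for both the continuous and the discrete average system. An example shows that non-explosion cannot be dropped for the discrete one. Last, we recover the convergence of stochastic extremum seeking for a static map.

## I. Introduction

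Averaging replaces a slowly moving system with rapidly fluctuating input by an autonomous system whose vector field is the long-run mean of the original one ([5], [13]). It is a standard tool in the analysis of extremum seeking, with periodic probing [8] and with random probing [10].

For discrete time, Liu and Krstic [11] proved almost sure approximation on arbitrarily long intervals. They assume only a locally Lipschitz vector field, an ergodic perturbation and a global solution of the average equation. Their proof follows the scheme of [5, Ch. 7]. It stops the process on leaving a ball, applies Gronwall's inequality, and approximates the average trajectory by step functions. It then applies a time-uniform ergodic theorem on every step, sums the errors, and removes the stopping time. A second stopping and Gronwall argument handles the discrete average system.

Once a sample is fixed the problem is deterministic, so proofs of deterministic averaging can also be adapted to it. The compactness proof ([7]; see [6] for a modern account) extracts a limit path by the Arzelà–Ascoli theorem, identifies it through a partition of the interval, and invokes uniqueness. Local averages [13, Ch. 4] and Artstein's comparison of integrals [1] give error estimates in terms of how the mean converges over a region of states. The stroboscopic proof of Lakrib and Sari [9] is the closest to ours, since it also starts from an estimate on one short window. It then chains the windows, identifies a limit path, and ends with a continuation argument.

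In this paper we show that one window is enough. Let $L$ be a local Lipschitz constant, and bound the error by a barrier $\rho$ with $\rho'=2L\rho$. Just before a first crossing, the perturbation averages out and the error grows at a rate of at most about $L\rho$. It is therefore too slow to overtake the barrier. The barrier also keeps the state in a fixed ball, so local Lipschitz continuity needs no separate treatment.

The ingredients are not new. Freezing the slow variable is common to the proofs above, and first crossing of a strict supersolution is classical for differential inequalities [14]. Growing error envelopes, and attention to the last stretch before an exit, appear in the differential equation method of combinatorics ([2], [3]), where martingale inequalities control the noise. Localizing a limit at a contact point is familiar from homogenization [4]. Our contribution is to combine these ideas into a proof of the ergodic averaging theorem, which we have not seen done elsewhere.

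Section II sets up the problem and Section III states the results. Section IV treats extremum seeking and Section V concludes. The general results are proved in the Appendix, without using any result of [11].

*Notation.* $[t]$ is the integer part of $t$, $B_R=\{z\in\mathbb R^n:|z|\le R\}$, and $\inf\emptyset=+\infty$. Results of [11] are numbered as in its arXiv version.

## II. Problem Formulation

We study the recursion
$$X_{k+1}=X_k+\epsilon f(X_k,Y_{k+1}),\qquad X_0=x\in\mathbb R^n, \tag{1}$$
where $\epsilon\in(0,\epsilon_0)$ and the random sequence $\{Y_k\}$ takes values in $S_Y\subset\mathbb R^m$. The three assumptions below are those of [11].

**Assumption 1.** The function $f(z,y)$ is continuous, and bounded in $y$ for each $z$. On every compact set it is Lipschitz in $z$, with a constant independent of $y\in S_Y$.

**Assumption 2.** The sequence $\{Y_k\}$ is ergodic, with invariant distribution $\mu$, so that for each $z$
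$$\bar f(z):=\int_{S_Y}f(z,y)\,\mu(dy)=\lim_{k\to\infty}\frac1k\sum_{i=1}^k f(z,Y_i)\quad\text{a.s.} \tag{2}$$

We use only the existence of a deterministic limit in (2). The continuous and discrete average systems are
$$\frac{d}{dt}\bar X^{\rm c}(t)=\bar f(\bar X^{\rm c}(t)),\qquad \bar X^{\rm c}(0)=x, \tag{3}$$
$$\bar X^{\rm d}_{k+1}=\bar X^{\rm d}_k+\epsilon\bar f(\bar X^{\rm d}_k),\qquad \bar X^{\rm d}_0=x. \tag{4}$$

**Assumption 3.** The solution of (3) exists for all $t\ge0$.

On any ball centered at the origin, the functions $f(\cdot,y)$ have a common Lipschitz constant $L>0$. They also have a common bound $C>0$, because $|f(z,y)|\le\sup_{y'}|f(0,y')|+L|z|$. By (2), $\bar f$ inherits both constants. Put
$$S_k(z)=\sum_{i=1}^k\big(f(z,Y_i)-\bar f(z)\big),\qquad \Omega_0=\{S_k(z)/k\to0\ \text{ for every } z\in\mathbb R^n\}.$$
The functions $S_k/k$ are $2L$-Lipschitz on the ball, so convergence at rational points implies convergence at all points. Hence $P(\Omega_0)=1$.

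Call the numbers $\epsilon k$, $k=0,1,\dots$, *grid times*. For $\epsilon k\le t<\epsilon(k+1)$, set
$$X(t)=X_k,\qquad \bar X^{\rm d}(t)=\bar X^{\rm d}_k,\qquad Y(t)=Y_{k+1}.$$
Let $\bar X$ stand for either $\bar X^{\rm c}$ or $\bar X^{\rm d}$, and let $\Delta=X-\bar X$. In both cases $\Delta(0)=0$, and for grid times $s\le t$,
$$\Delta(t)-\Delta(s)=\int_s^t\big[f(X(u),Y(u))-\bar f(\bar X(u))\big]\,du. \tag{5}$$

## III. Statements of the Averaging Results

Given $R,T>0$, call $x$ *admissible* if $\bar X$ exists and stays in $B_R$ on $[0,T]$. This is a deterministic condition on the average system alone. Define
$$E_\epsilon(R,T)=\sup_{x\ \text{admissible}}\ \sup_{0\le t\le T}|X(t)-\bar X(t)|,$$
with value $0$ if no $x$ is admissible. Suprema of this kind are random variables: they are suprema of continuous functions of $Y_1,\dots,Y_{[T/\epsilon]}$, and so are lower semicontinuous in these variables.

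**Lemma 1.** *Under Assumptions 1 and 2, for every sample in $\Omega_0$ and all $R,T>0$,*
$$\lim_{\epsilon\to0}E_\epsilon(R,T)=0 .$$

The proof is in Appendix A. Everything else follows from this lemma in a few lines.

### A. Approximation by the continuous average system

The main theorem consists of Lemma 1 and Theorem 3 of [11].

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) For every $T>0$,*
$$\lim_{\epsilon\to0}\ \sup_{0\le t\le T}|X(t)-\bar X^{\rm c}(t)|=0\quad\text{a.s.}$$

*(ii) For every $\delta>0$,*
$$\lim_{\epsilon\to0}\ \inf\{t\ge0:|X(t)-\bar X^{\rm c}(t)|>\delta\}=+\infty\quad\text{a.s.}$$

*(iii) There is a deterministic function $T(\epsilon):(0,\epsilon_0)\to\mathbb N$, tending to $+\infty$ as $\epsilon\to0$, such that for every $\delta>0$,*
$$\lim_{\epsilon\to0}P\Big\{\sup_{0\le t\le T(\epsilon)}|X(t)-\bar X^{\rm c}(t)|>\delta\Big\}=0 .$$

The proof is in Appendix B.

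### B. Approximation by the discrete average system

**Theorem 3.** *Under Assumptions 1–3, all three parts of Theorem 2 hold with $\bar X^{\rm d}$ in place of $\bar X^{\rm c}$. In particular, for all $N\in\mathbb N$ and $\delta>0$, as $\epsilon\to0$,*
$$\max_{0\le k\le[N/\epsilon]}|X_k-\bar X^{\rm d}_k|\to0\quad\text{a.s. and in probability}, \tag{6}$$
$$\inf\{k:|X_k-\bar X^{\rm d}_k|>\delta\}\to+\infty\quad\text{a.s.} \tag{7}$$

The proof is in Appendix C.

**Remark 3.1.** These are Lemmas 2 and 7 and Theorems 5 and 8 of [11]. They are stated there without Assumption 3, although their proofs use it through [11, Lemma 1]. Assertion (7) does hold without it, since for each fixed $k$ both $X_k$ and $\bar X^{\rm d}_k$ tend to $x$ as $\epsilon\to0$. The other assertions can fail without it, as Appendix E shows.

### C. Stability results

Any bound on the average system passes to the original system.

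**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\bar X$ be $\bar X^{\rm c}$ or $\bar X^{\rm d}$. Suppose that a constant $R$, sets $U_\epsilon\subset\mathbb R^n$ and functions $b_\epsilon$, all deterministic, satisfy*
$$|\bar X(t)|\le b_\epsilon(x,t)\le R\qquad\text{for all }\epsilon\in(0,\epsilon_0),\ x\in U_\epsilon,\ t\ge0 .$$
*Then there is a deterministic integer-valued $T(\epsilon)\to+\infty$ such that for every $\delta>0$,*
$$\lim_{\epsilon\to0}\ \inf\{t\ge0:|X(t)|>b_\epsilon(x,t)+\delta\ \text{ for some }x\in U_\epsilon\}=+\infty\quad\text{a.s.}, \tag{8}$$
$$\lim_{\epsilon\to0}P\big\{|X(t)|\le b_\epsilon(x,t)+\delta\ \text{ for all }x\in U_\epsilon,\ t\in[0,T(\epsilon)]\big\}=1. \tag{9}$$

The proof is in Appendix D.

**Remark 3.2.** Suppose (3) is exponentially stable. Taking $U_\epsilon=\{|x|<r\}$, $b_\epsilon=c|x|e^{-\gamma t}$ and $R=cr$ gives [11, Theorem 4], with one horizon $T(\epsilon)$ for all initial states.

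For (4), take $U_\epsilon=\{|x|<r_\epsilon\}$ with $b_\epsilon=c_\epsilon|x|e^{-\gamma_\epsilon t}$ or $b_\epsilon=c_\epsilon|x|\gamma_\epsilon^{[t/\epsilon]}$. This gives [11, Theorems 6 and 9]. If the constants do not depend on $\epsilon$, again $R=cr$. Otherwise, replace $r_\epsilon$ by $\min\{r_\epsilon,1/c_\epsilon\}$ and take $R=1$. Those theorems allow this, since they assert only that some radius exists.

## IV. Stochastic Extremum Seeking for a Static Map

Let $\varphi(x)=\varphi^*+\frac{\varphi''}{2}(x-x^*)^2$ on $\mathbb R$, with $\varphi''>0$. The algorithm of [11] for locating $x^*$ is
$$\hat x_{k+1}=\hat x_k-\epsilon\sin(v_{k+1})\big[\varphi(\hat x_k+a\sin v_{k+1})+W_{k+1}\big].$$
Here $a>0$, the $v_k$ are independent $N(0,\sigma^2)$ variables, and the measurement noise $\{W_k\}$ is uniformly bounded and independent of $\{v_k\}$. The error $\tilde x_k=\hat x_k-x^*$ obeys (1) with $Y_k=(v_k,W_k)$ and
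$$f(z,(v,w))=-\sin v\,\Big[\varphi^*+\tfrac{\varphi''}{2}(z+a\sin v)^2+w\Big],$$
which satisfies Assumption 1.

By the strong law of large numbers, the running means of $\sin v_k$ and $\sin^3v_k$ tend to $0$, and that of $\sin^2v_k$ tends to $(1-e^{-2\sigma^2})/2$. Given $\{W_k\}$, the variables $W_k\sin v_k$ are independent, centered and uniformly bounded, so their running mean also tends to $0$ a.s. The limit in (2) is therefore
$$\bar f(z)=-\kappa z,\qquad \kappa=\tfrac12a\varphi''(1-e^{-2\sigma^2}).$$
Assumption 3 holds, and (6) gives the following result.

**Theorem 5.** *For every $\tilde x_0\in\mathbb R$ and $N\in\mathbb N$,*
$$\lim_{\epsilon\to0}\ \max_{0\le k\le[N/\epsilon]}\big|\tilde x_k-(1-\epsilon\kappa)^k\tilde x_0\big|=0\quad\text{a.s.}$$

This implies [11, Theorem 10], with $c_\epsilon=1$ and $\gamma_\epsilon=1-\epsilon\kappa$ for $\epsilon<1/\kappa$.

## V. Concluding Remarks

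Discrete-time stochastic averaging for locally Lipschitz systems reduces to one estimate, inequality (12) below, on the window before a first crossing. That estimate covers both average systems and all admissible initial states on a single event of probability one. Like the theorem it proves, the argument gives no rate of convergence and no explicit horizon $T(\epsilon)$.

## Appendix: Proofs of the Averaging Results

### A. Proof of Lemma 1: the first crossing

Fix a sample in $\Omega_0$ and $\delta\in(0,1]$. Let $C$ and $L$ be the constants of the ball $B_{R+1}$, and set
$$\rho(t)=\delta e^{2L(t-T)} .$$
We claim that for all small $\epsilon$ and all admissible $x$,
$$|\Delta(t)|\le\rho(t)\qquad\text{at every grid time }t\le T. \tag{10}$$
This suffices. Between grid times $X$ is constant and $\bar X$ moves by at most $C\epsilon$, so (10) gives $E_\epsilon(R,T)\le\delta+C\epsilon$, and $\delta$ is arbitrary.

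Suppose the claim fails. Then along a sequence $\epsilon\to0$ there are an admissible $x$ and a first grid time $t\le T$ with $|\Delta(t)|>\rho(t)$, both depending on $\epsilon$. Passing to a subsequence, we may assume that
$$t\to\tau\in[0,T],\qquad \bar X(t)\to z\in B_R .$$
Since $\rho\le1$ on $[0,T]$, the path $X$ stays in $B_{R+1}$ on $[0,t)$. By (5), $\rho(0)<|\Delta(t)|\le2Ct$, so $\tau>0$.

Fix $h\in(0,\tau)$ and let $s=t-\epsilon[h/\epsilon]$. For small $\epsilon$ this is a grid time in $(0,t)$, with $t-s\le h$ and $s\to\tau-h$. Uniformly in $u\in[s,t)$,
$$|\bar X(u)-z|\le Ch+o(1),\qquad |X(u)-z|\le\rho(\tau)+Ch+o(1). \tag{11}$$
The first bound holds because $|\bar X(u)-\bar X(t)|\le C(t-s)$. The second follows from the first at the last grid time not exceeding $u$, where $|\Delta|\le\rho(t)$ by the minimality of $t$.

Now replace both $X(u)$ and $\bar X(u)$ by $z$ in (5). The choice of $t$, the Lipschitz condition and (11) give
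$$\rho(t)-\rho(s)<|\Delta(t)-\Delta(s)|\le\epsilon\big|S_{t/\epsilon}(z)-S_{s/\epsilon}(z)\big|+Lh\big(\rho(\tau)+2Ch+o(1)\big). \tag{12}$$
The integers $s/\epsilon$ and $t/\epsilon$ tend to infinity and are at most $T/\epsilon$. As $S_k(z)=o(k)$, the first term on the right tends to $0$. Letting $\epsilon\to0$ and dividing by $h$, we obtain
$$\frac{\rho(\tau)-\rho(\tau-h)}{h}\le L\rho(\tau)+2LCh .$$
Letting $h\to0$ gives $2L\rho(\tau)\le L\rho(\tau)$, a contradiction. ∎

### B. Proof of Theorem 2: arbitrarily long intervals

Write $D_\epsilon(T)=\sup_{0\le t\le T}|X(t)-\bar X^{\rm c}(t)|$.

(i) By Assumption 3 and continuity, $\bar X^{\rm c}$ stays in some ball $B_R$ on $[0,T]$. Hence $D_\epsilon(T)\le E_\epsilon(R,T)\to0$ on $\Omega_0$.

(ii) If $D_\epsilon(N)\le\delta$, the exit time is at least $N$. On $\Omega_0$, for each $N\in\mathbb N$, this happens for all small $\epsilon$.

(iii) By (i), $D_\epsilon(N)\to0$ in probability for each $N$. Choose $\epsilon_0>\epsilon_1>\epsilon_2>\cdots$ tending to $0$ such that, for $N\ge1$,
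$$P\{D_\epsilon(N)>1/N\}\le1/N\qquad\text{whenever }\epsilon\le\epsilon_N .$$
Set $T(\epsilon)=N$ on $(\epsilon_{N+1},\epsilon_N]$ and $T(\epsilon)=1$ on $(\epsilon_1,\epsilon_0)$. Then $T(\epsilon)\to+\infty$. Once $T(\epsilon)\ge\max\{2,1/\delta\}$, we have $P\{D_\epsilon(T(\epsilon))>\delta\}\le1/T(\epsilon)$, which tends to $0$. ∎

### C. Proof of Theorem 3: the discrete average system

System (4) is the case of (1) with vector field $(z,y)\mapsto\bar f(z)$. This field satisfies the assumptions and has the same continuous average system. Theorem 2(i) therefore gives
$$\sup_{0\le t\le T}|\bar X^{\rm d}(t)-\bar X^{\rm c}(t)|\to0,$$
and the triangle inequality gives (i) for $\bar X^{\rm d}$. Appendix B derived (ii) and (iii) from (i) alone, so they carry over. Restricting (i) and (ii) to grid times gives (6) and (7). ∎

### D. Proof of Theorem 4: stability

Every $x\in U_\epsilon$ is admissible for $R$ and any horizon $N$. Hence
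$$|X(t)|\le b_\epsilon(x,t)+E_\epsilon(R,N)\qquad\text{for all }x\in U_\epsilon,\ 0\le t\le N .$$
By Lemma 1, $E_\epsilon(R,N)\to0$ on $\Omega_0$. Steps (ii) and (iii) of Appendix B, with $E_\epsilon(R,N)$ in place of $D_\epsilon(N)$, give (8) and (9). ∎

### E. The example for Remark 3.1

Let the $Y_k$ be independent and uniform on $\{-\pi/2,\pi/2\}$. In $\mathbb R^2$ take
$$f((p,q),y)=(p^2,\ p\sin y),\qquad x=(1,0).$$
Assumptions 1 and 2 hold with $\bar f(p,q)=(p^2,0)$, and (3) explodes at time $1$. We have $X_k=(p_k,q_k)$ and $\bar X^{\rm d}_k=(p_k,0)$, where $p_k\ge1$ and
$$\frac1{p_{k+1}}=\frac1{p_k}-\frac{\epsilon}{1+\epsilon p_k},\qquad |q_{k+1}-q_k|=\epsilon p_k .$$
If $\epsilon p_k\le1$ for all $k\le[2/\epsilon]$, then $1/p_k$ falls by at least $\epsilon/2$ at each of these $[2/\epsilon]+1$ steps. It then becomes negative, which is impossible.

So $\epsilon p_k>1$ for some $k\le2/\epsilon$, and one of $|q_k|$, $|q_{k+1}|$ exceeds $1/2$. Thus, for every $\epsilon\le1$ and every sample,
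$$\max_{0\le k\le[3/\epsilon]}|X_k-\bar X^{\rm d}_k|>\tfrac12 .$$
This contradicts (6) and each of (i)–(iii) for $\bar X^{\rm d}$. ∎
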